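# A Two-Thirds Law for Rényi Differentially Private Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geumlek, Song and Chaudhuri showed that posterior sampling can meet any $(\lambda,\epsilon)$-Rényi differential privacy requirement if one tempers the likelihood or strengthens the prior. We determine how accurate this approach can be when the prior, the temperature and the post-processing are all arbitrary. For logistic regression on $n$ well-conditioned records in $d$ dimensions, additive noise achieves squared error $O(\lambda d^2/(\epsilon n^2))$ per coordinate. Once $n/d$ is large, the best error obtainable from a posterior sample is the two-thirds power of this quantity. For a Bernoulli proportion with missing responses, we also find the optimal error of $k$ samples, up to constants and at every order $\lambda$. It falls only as $k^{-1/3}$, so at a fixed order about $\epsilon n^2/\lambda$ samples are needed to match one use of the Gaussian mechanism.

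## 1 Introduction

A sample from a posterior distribution is random, and this randomness can protect the individuals in the data. Geumlek, Song and Chaudhuri [9] quantified the protection using Rényi differential privacy (RDP). They gave two ways to reach a prescribed privacy level. Their *diffused* posterior raises the likelihood to a power $r$, and their *concentrated* posterior uses a stronger prior. They compared the two experimentally and did not claim that either has optimal utility.

There appears to be much room for improvement. The two adjustments can be combined. The conjugate or Gaussian prior can be replaced by one designed for privacy, which might be discrete or multimodal and might depend on the sample size. Since the prior is public, the analyst can also try to remove the bias that it causes, perhaps with the help of several samples.

We show exactly how much these options can achieve. Write $A=\lambda/(\epsilon n^2)$ for the order of the squared error with which the Gaussian mechanism estimates a proportion. When some responses may be missing, the optimal squared error obtainable from at most $k\le 1/A$ private posterior samples is
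$$
\Theta\Big(\min\Big\{\frac1{\epsilon n},\ \frac{A^{2/3}}{k^{1/3}}\Big\}\Big).
$$
The second term is attained by using the two adjustments of [9] together. The first is attained by the older method of truncating the prior. No other prior improves on these two by more than a constant factor.

The lower bound carries over to logistic regression under the assumptions of [9], with $n/d$ in place of $n$, and it is tight there for one sample. It also has a statistical consequence. For small $\epsilon$, one posterior sample needs $\Omega(d\lambda^2/\epsilon^2)$ records to reach the non-private rate on designs where additive noise needs $O(d\lambda/\epsilon)$.

## 2 Background

### 2.1 Privacy Model.

Data sets have $n$ records, and two of them are *neighbors* if they differ in one record. For $\lambda>1$ let
$$
D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int (dP)^\lambda(dQ)^{1-\lambda},
$$
and let $D_1$ be the KL divergence. The divergence is nondecreasing in $\lambda$, is additive over independent samples, and does not increase under post-processing.

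**Definition (RDP [12]).** A mechanism $\mathcal M$ is $(\lambda,\epsilon)$-RDP if $D_\lambda(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ for all neighbors $D,D'$.

Throughout, $1\le\lambda<\infty$ and $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Posterior Sampling.

Fix a likelihood $p(D\mid w)$.

**Definition.** The *posterior sampler* $(\pi,r,k)$ releases $k$ independent samples from the distribution proportional to $p(D\mid w)^r\,\pi(dw)$. Here $\pi$ is any probability measure and $r$ is any positive number. An *estimator* is any randomized function of the released samples.

The sampler and the estimator may depend on $n,d,\lambda,\epsilon$ and on each other. As in [9], privacy is required of the released samples. The sampler is therefore $(\lambda,\epsilon)$-RDP exactly when neighboring posteriors have divergence at most $\epsilon/k$. The direct, diffused and concentrated mechanisms of [9] are all of this form, with $k=1$ and $r\le1$.

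### 2.3 Related Work.

The privacy of posterior sampling was studied under pure and approximate differential privacy in [6, 11, 15], and under RDP in [9]. Ponnoprat [13] analyzed a Dirichlet mechanism under RDP. Zhou and Liu [16] recently unified and sharpened many of these privacy bounds. They observe that their bound for generalized linear models does not improve with $n$, since only the prior is guaranteed to supply curvature. Our lower bound shows that the reliance on the prior has a cost whichever prior is chosen.

The closest negative results concern pure differential privacy. Wang, Fienberg and Smola [15], Foulds et al. [8] and Awan et al. [2] show that a tempered posterior sample adds noise of order $n^{-1/2}$. These results are asymptotic and keep the prior and the temperature fixed. Under RDP, letting both vary with $n$ does better than $n^{-1/2}$, so a different argument is needed. Dimitrakakis et al. [6] apply Le Cam's method to posteriors indexed by data sets, in order to limit what an adversary can learn. We use the same viewpoint.

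On the positive side, Gopi, Lee and Liu [10] proved that a tempered posterior with a Gaussian prior has optimal worst-case excess risk for convex Lipschitz losses. We ask about a well-conditioned data set, on which much smaller error is possible, while still requiring privacy on all data sets. Localization algorithms [1, 3, 7] exploit such conditioning by accessing the data in several rounds. Chen, Cho and Awan [5] study the regularized mechanism of [10] asymptotically, separating its regularization bias from its noise. Our one-sample upper bound simply balances these two terms.

The main contribution here is the lower bound. To our knowledge, no earlier lower bound gives the two-thirds exponent over all priors and estimators, or the dependence on $k$. Its classical ingredients are the methods of Le Cam and Assouad (see [14]) and the Hardy–Littlewood maximal inequality.

## 3 Limits of Exponential Family Posterior Sampling

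### 3.1 Background: The Bernoulli System with Blanks

Each record is a one, a zero or a blank. At parameter $p\in(0,1)$ these have likelihoods $p$, $1-p$ and $1$. A blank represents a person who did not respond, or who is outside the subpopulation under study. If the data contain $a$ ones and $b$ zeros, the sampler draws from
$$
P_{a,b}(dp)\ \propto\ p^{ra}(1-p)^{rb}\,\pi(dp). \tag{1}
$$
The goal is to estimate the proportion $q(a,b)=a/(a+b)$. We measure accuracy only on the balanced data sets
$$
\mathcal B_n=\{(a,b)\in\mathbb Z^2:\ n/20\le a,b\le n/2\}.
$$
The *average error* $R$ of an estimator $\hat q$ is the mean of $\mathbb E(\hat q-q(a,b))^2$ over $\mathcal B_n$.

Adding Gaussian noise of variance $\lambda/\epsilon$ to $a$ and $b$ is $(\lambda,\epsilon)$-RDP [12]. After clipping, it gives error $O(A)$ on $\mathcal B_n$, where $A=\lambda/(\epsilon n^2)$. The corresponding rate for posterior sampling will be
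$$
\Psi_k(n)=\min\Big\{\frac1k,\ \ \frac1{\epsilon n},\ \ \frac1{k^{1/3}}\Big(\frac{\lambda}{\epsilon n^2}\Big)^{2/3}\Big\}.
$$

### 3.2 Lower Bounds and Matching Mechanisms

**Theorem 1.** *Let $n\ge10^4$, and suppose that the sampler $(\pi,r,k)$ is $(\lambda,\epsilon)$-RDP. The average error of every estimator satisfies:*

1. *$kR\ge c\min\{1,\ 1/(rn)\}$.*
2. *If $r\ge800\epsilon/k$, then $kR\ge c\min\{1,\ (\lambda kr/(\epsilon n))^2\}$.*

*Consequently $R\ge c\,\Psi_k(n)$.*

Part 1 is the cost of sampling noise, and part 2 is the cost of the prior's bias. The proof is in the appendix and rests on two ideas.

The first is that the bias cannot be removed. Suppose that the posterior is centered at $\psi$ while the data have proportion $q$. Replace a fraction of order $k^{-1/2}$ of the records, all of them blank, by responses whose proportion is $\psi$. The new responses agree with the posterior, so $k$ samples cannot reliably detect them. Yet the target moves by order $|\psi-q|/\sqrt k$.

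The second is that privacy forces a bias. If $\psi$ is close to $q$ on average, then the prior must give comparable weight, on an exponential scale, to different parts of the parameter space. Such a prior does not protect the data sets that consist only of ones and blanks, or only of zeros and blanks.

Since the prior is arbitrary, neither step can use a normal approximation. We use instead the fact that the posterior median is monotone in $q$.

Algorithm 1 attains the bound. It diffuses the likelihood and concentrates the prior at the same time. When $k\ge2$, it uses the spread of the samples to estimate the number of responses, and hence the bias.

> **Algorithm 1: Balanced Beta Posterior**
>
> **Require:** counts $(a,b)$; parameters $n,\lambda,\epsilon$ and $k\le1/A$.
>
> 1. Set $\xi=(kA)^{1/3}$, $M=\xi^{-2}$, $r=M/n$ and $\alpha=4/\xi$.
> 2. Release $k$ samples from $\mathrm{Beta}(\alpha+ra,\alpha+rb)$. If $k=1$, return the sample as $\hat q$.
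> 3. Let $\hat\mu$ be the sample mean clipped to $[1/11,10/11]$, and let $\hat v$ be the unbiased sample variance.
> 4. Let $\hat N$ be $\hat\mu(1-\hat\mu)/\hat v-1-2\alpha$, clipped to $[M/10,M]$.
> 5. Return $\hat q=\frac12+(\hat\mu-\frac12)(1+2\alpha/\hat N)$.

**Theorem 2.** *Let $n\ge10^4$ and $1\le k\le1/A$. There are a $(\lambda,\epsilon)$-RDP posterior sampler with at most $k$ samples and an estimator whose mean squared error is at most $C\,\Psi_k(n)$ at every point of $\mathcal B_n$. When $A^{2/3}k^{-1/3}\le1/(\epsilon n)$, Algorithm 1 has these properties. Otherwise, one sample under a truncated prior suffices.*

For fixed privacy parameters and one sample, the optimal root mean squared error is therefore of order $n^{-2/3}$, against $n^{-1}$ for the Gaussian mechanism. Whenever $\lambda=o(n)$, closing this gap takes $\Omega(\epsilon n^2/\lambda)$ samples.

The blanks are essential to Theorem 1. If $a+b$ were public, step 5 could use the true value $r(a+b)$ in place of $\hat N$, and even one sample would give an unbiased estimate. In regression the corresponding quantity is the curvature of the likelihood. It depends on the private covariates, so it is not available to the analyst.

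### 3.3 Extension: Other Privacy Definitions

A $\rho$-zCDP mechanism [4] is $(1,\rho)$-RDP. For $n^{-2}\le\rho\le1$, Theorem 1 therefore gives error $\Omega((\rho n^2)^{-2/3})$ for one sample.

A pure $\epsilon$-differentially private mechanism is $(\lambda,\epsilon)$-RDP at every order. Letting $\lambda\to\infty$ gives $R\ge c\min\{1/k,1/(\epsilon n)\}$. In this model, the inefficiency found in [2, 8, 15] thus holds for every prior and every estimator.

## 4 Limits for Generalized Linear Models with Arbitrary Prior

### 4.1 Background: Logistic Regression

As in [9], a record is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|_2\le1$ and $y\in\{0,1\}$. The negative log-likelihood is
$$
L_D(w)=\sum_{i=1}^n\Big(\log(1+e^{w^\top x_i})-y_i\,w^\top x_i\Big).
$$
Let $W=[-3,3]^d$ and $\kappa=n/(1000d)$.

**Definition.** A data set $D$ is *well-conditioned* if $\nabla^2L_D\succeq\kappa I$ on $W$ and $L_D$ has a global minimizer $w_D\in W$. The error of an estimator on $D$ is $\mathrm{Err}(D)=\mathbb E\|\hat w-w_D\|_2^2/d$.

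The Hessian has trace at most $n/4$, so $\kappa$ is within a constant factor of the largest possible curvature. Privacy is required on all data sets, whether or not they are well-conditioned.

### 4.2 Lower Bounds and Matching Mechanisms

**Theorem 3.** *Let $n\ge10^4d$, and suppose that the sampler $(\pi,r,k)$ is $(\lambda,\epsilon)$-RDP, where $\pi$ is any probability measure on $\mathbb R^d$. For every estimator there is a well-conditioned data set with $\mathrm{Err}(D)\ge c\,\Psi_k(n/d)$.*

The prior need not be a product measure. For one sample, a Gaussian prior restricted to $W$ attains the bound.

> **Algorithm 2: Balanced Gaussian-Prior Posterior**
>
> **Require:** data set $D$; parameters $\lambda,\epsilon$.
>
> 1. Set $r=(\kappa\epsilon^2/\lambda^2)^{1/3}$ and $\gamma=2\lambda r^2/\epsilon$.
> 2. Release one sample from the density on $W$ proportional to $\exp(-rL_D(w)-\gamma\|w\|_2^2/2)$.

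**Theorem 4.** *Algorithm 2 is $(\lambda,\epsilon)$-RDP, and $\mathrm{Err}(D)\le38\,(\lambda/(\epsilon\kappa^2))^{2/3}$ for every well-conditioned $D$. Hence, if $n/d\ge\max\{10^4,\lambda^2\epsilon,\sqrt{\lambda/\epsilon}\}$, the minimax error of one posterior sample over well-conditioned data sets is*
$$
\Theta\Big(\Big(\frac{\lambda d^2}{\epsilon n^2}\Big)^{2/3}\Big).
$$

The optimal $r$ exceeds $1$ when $\kappa>(\lambda/\epsilon)^2$, so for large $n$ it lies outside the range considered in [9].

For comparison, we record what other mechanisms can do. The next statement follows from the known localization technique [1, 7].

**Observation 5.** *Some $(\lambda,\epsilon)$-RDP mechanism has $\mathrm{Err}(D)\le9\lambda/(\epsilon\kappa^2)$ for every well-conditioned $D$.*

The gap remains when the target is the true parameter of a correctly specified model.

**Corollary 6.** *In the setting of Theorem 3, let $m=\lfloor n/d\rfloor$. For every estimator there are a parameter $w^*\in W$ and covariates in $\{0,e_1,\dots,e_d\}$, with each $e_j$ occurring at least $m/10$ times, such that labels drawn from the model at $w^*$ give*
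$$
\mathbb E\|\hat w-w^*\|_2^2/d\ \ge\ c\,\Psi_k(m)-C/m .
$$

On these designs, adding Gaussian noise to the $2d$ label counts gives error $O(1/m+\lambda/(\epsilon m^2))$. This reaches the non-private rate $O(1/m)$ once $m$ is of order $\lambda/\epsilon$.

For one posterior sample to reach that rate, Corollary 6 requires $\Psi_1(m)=O(1/m)$. When $\epsilon$ is small and $m$ is large relative to the implied constant, only the third term of $\Psi_1$ can be this small. This forces $m=\Omega(\lambda^2/\epsilon^2)$.

## 5 Conclusion

In the two models studied here, and once the data set is large enough, the adjustments of [9] are optimal among one-sample posterior mechanisms if they are tuned jointly. Their error is nevertheless the two-thirds power of the error available from additive noise. Removing this loss with few samples requires leaving the class, for example by changing the likelihood, sampling from several different posteriors, or keeping the samples secret.

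For $k>1$, our lower bound is tight in the Bernoulli system. We have not proved a matching upper bound for general logistic designs.

## A Appendix

### A.1 Proof of the Exponential Family Lower Bound

Fix a sampler and an estimator as in Theorem 1. We may assume that $R<\infty$. Put
$$
M=rn,\qquad \eta=\sqrt{kR},\qquad \theta(p)=\log\frac p{1-p},\qquad f_q(p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
$$
The function $f_q$ is nonnegative and convex, with $f_q(q)=0$ and $f_q'(p)=(p-q)\theta'(p)$.

Jensen's inequality gives $\exp(\mathbb E_\pi\log p)+\exp(\mathbb E_\pi\log(1-p))\le1$. The problem is symmetric under exchanging ones and zeros, so we may assume that
$$
\mathbb E_\pi\log p\le\log\tfrac12. \tag{2}
$$

We use two classical inequalities. The first is Le Cam's two-point bound. For any two laws $P,P'$ of the samples and any numbers $q,q'$,
$$
\mathbb E_P(\hat q-q)^2+\mathbb E_{P'}(\hat q-q')^2\ \ge\ \tfrac12\big(1-\mathrm{TV}(P,P')\big)(q-q')^2. \tag{3}
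$$
We combine it with Pinsker's inequality $\mathrm{TV}\le\sqrt{D_1/2}$.

The second is the Hardy–Littlewood weak-type inequality on the line. If $\psi$ is nondecreasing on $[s,t]$ and $K>0$, then
$$
\big|\{q\in[s,t]:\ |\psi(q')-\psi(q)|>K|q'-q|\text{ for some }q'\in[s,t]\}\big|\ \le\ \frac{2(\psi(t)-\psi(s))}K, \tag{4}
$$
where $|\cdot|$ applied to a set denotes Lebesgue measure.

#### A.1.1 Fractional Data Sets

Formula (1) makes sense for all real $z=(a,b)$ with $a,b\ge0$. Let $R(z)$ be the mean squared error in estimating $q(z)$ when the estimator is given $k$ samples from $P_z$. Our first lemma lets us work with real counts.

**Lemma 7.** *For $\Omega=[0.06n,0.49n]^2$, we have $n^{-2}\int_\Omega R(z)\,dz\le CR$.*

*Proof.* Consider two points $(a,b)$ and $(a+1,b)$ of $\mathcal B_n$. Their proportions differ by at least $1/(20n)$. By privacy, their output laws have total variation distance at most $1/\sqrt2$. Summing (3) over these pairs gives $R\ge c/n^2$.

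Cut each unit lattice square along the diagonal from $(a+1,b)$ to $(a,b+1)$. Every $z\in\Omega$ is then a convex combination $\sum_{i=1}^3t_iz_i$ of three points of $\mathcal B_n$ that are pairwise neighbors. Let $h_z$ be the density of $P_z^{\otimes k}$ with respect to $\pi^{\otimes k}$. By (1), $h_z=Z^{-1}\prod_ih_{z_i}^{t_i}$ for a normalizer $Z$. Jensen's inequality and privacy give
$$
Z=\mathbb E_{z_1}\exp\Big(\sum_it_i\log\frac{h_{z_i}}{h_{z_1}}\Big)\ \ge\ e^{-\epsilon}\ \ge\ e^{-1}.
$$
Hence $h_z\le e\sum_it_ih_{z_i}$ by the AM–GM inequality. Since $|q(z)-q(z_i)|\le C/n$, it follows that $R(z)\le2e\sum_iR(z_i)+C/n^2$. Integrate over $\Omega$ and use $R\ge c/n^2$. ∎

Change coordinates to $N=r(a+b)$ and $q=a/(a+b)$. The posterior becomes
$$
Q_{N,q}(dp)\ \propto\ e^{-Nf_q(p)}\,\pi(dp).
$$
Write $\mathcal R(N,q)$ for $R(z)$ in these coordinates, and let $\mathcal R(N)=\int_{0.2}^{0.8}\mathcal R(N,q)\,dq$. We have $da\,db=(N/r^2)\,dN\,dq$, and the rectangle $[0.4M,0.6M]\times[0.2,0.8]$ maps into $\Omega$. Lemma 7 therefore gives
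$$
\frac1M\int_{0.4M}^{0.6M}\mathcal R(N)\,dN\le CR. \tag{5}
$$

#### A.1.2 Concentration for an Arbitrary Prior

Fix any $N>0$ for now, and abbreviate $Q_q=Q_{N,q}$. Then
$$
Q_{q+h}(dp)\ \propto\ e^{Nh\theta(p)}\,Q_q(dp). \tag{6}
$$
Let $\psi(q)\in(0,1)$ be the smallest median of $Q_q$, and call $B(q)=\psi(q)-q$ the *bias*. For $h>0$ the density ratio in (6) is increasing in $p$, so $\psi$ is nondecreasing on $[0,1]$.

Set $K=100$. Let $G$ be the set of $q\in[1/4,3/4]$ such that
$$
|\psi(q')-\psi(q)|\le K|q'-q|\qquad\text{for all }q'\in[0,1].
$$
We call these points *regular*. By (4), $|[1/4,3/4]\setminus G|\le0.02$. The set $G$ is closed: if regular points $q_i$ converge to $q$, then $\psi(q_i)\to\psi(q)$ by their regularity, and the defining inequality passes to the limit.

The next lemma shows that the posterior concentrates at the usual parametric scale at every regular point.

**Lemma 8.** *Let $\delta=\min\{1/16,N^{-1/2}\}$. There is an absolute constant $C_1\ge10^4$ such that, for every $q\in G$,*
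$$
\mathbb E_{Q_q}\big[f_u(p)^2\big]\le C_1/N^2
$$
*holds with $u=\psi(q)$. If also $|B(q)|\le1/8$, then it holds with $u=\psi(q)+\delta$.*

*Proof.* Write $\psi=\psi(q)$. Given $p_2\in(\psi,1)$, put $p_1=(\psi+p_2)/2$ and $h=(p_2-\psi)/(2K)$. Regularity gives $\psi(q+h)\le p_1$. Thus $Q_{q+h}$ gives mass at least $1/2$ to $(0,p_1]$ and at most $1/2$ to $[p_2,1)$. Inverting (6),
$$
Q_q([p_2,1))=\frac{\mathbb E_{Q_{q+h}}\big[e^{-Nh\theta}\,\mathbf 1_{p\ge p_2}\big]}{\mathbb E_{Q_{q+h}}\big[e^{-Nh\theta}\big]}\ \le\ e^{-Nh(\theta(p_2)-\theta(p_1))}.
$$
Since $f_\psi'$ is increasing,
$$
f_\psi(p_2)\le2\int_{p_1}^{p_2}(p-\psi)\theta'(p)\,dp\le4Kh\big(\theta(p_2)-\theta(p_1)\big).
$$
Therefore $Q_q([p_2,1))\le\exp(-Nf_\psi(p_2)/(4K))$. The same argument with $Q_{q-h}$ bounds the tail to the left of $\psi$. The function $f_\psi$ increases continuously from $0$ to $\infty$ on each side of $\psi$, so
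$$
Q_q(f_\psi\ge x)\le2e^{-Nx/(4K)}\qquad\text{for all }x>0.
$$
Integrating gives $\mathbb E_{Q_q}f_\psi^2\le64K^2/N^2$.

For the second claim, note that $\psi$ and $\psi+\delta$ both lie in $[1/16,15/16]$. For $u$ in this interval, regard $f_u$ as a function of $\theta$. It is convex and $1$-Lipschitz, and it has its minimum $0$ at $\theta(u)$. Within distance $1$ of $\theta(u)$, its second derivative $p(1-p)$ lies in $[c,1/4]$. Hence $f_u(p)$ is within absolute constant factors of $\omega(\theta(p)-\theta(u))$, where $\omega(x)=\min\{x^2,|x|\}$.

We have $\omega(x+y)\le4\omega(x)+4\omega(y)$ and $|\theta(\psi+\delta)-\theta(\psi)|\le C\delta$. Thus $f_{\psi+\delta}\le C(f_\psi+\delta^2)\le C(f_\psi+1/N)$, and the second claim follows from the first. ∎

A prior might still confine its bias to the irregular points. The following lemma rules this out.

**Lemma 9.** $\displaystyle\int_{0.3}^{0.7}|B|\le C\int_G|B|$.

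*Proof.* The set $G$ meets each of $[0.25,0.3]$ and $[0.7,0.75]$ in measure at least $0.03$. Choose regular points $q_1$ and $q_2$, one in each interval, with $|B(q_i)|\le C\int_G|B|$. The set $U=[q_1,q_2]\setminus G$ is a disjoint union of open intervals with regular endpoints. Call these intervals *gaps*.

Let $(s,t)$ be a gap. Every $q\in(s,t)$ has a witness $q'$ with $|\psi(q')-\psi(q)|>K|q'-q|$. If $q'>t$, then $\psi(q')-\psi(t)\le K(q'-t)$ because $t$ is regular, so $t$ is also a witness. Similarly, a witness below $s$ can be replaced by $s$. Applying (4) on $[s,t]$ now gives $\psi(t)-\psi(s)\ge K(t-s)/2$. In particular,
$$
B(t)-B(s)\ge t-s. \tag{7}
$$

Define $\tilde B$ on $[q_1,q_2]$ to equal $B$ on $G$ and to interpolate linearly across each gap. The function $\tilde B(q)+q$ is nondecreasing and $K$-Lipschitz. So $\tilde B'\ge-1$ almost everywhere, and (7) gives $\tilde B'\ge1$ on $U$. Using $|B|\le1$,
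$$
\int_U|\tilde B|-\int_G|B|\ \le\ \int_{q_1}^{q_2}|\tilde B|\,\tilde B'=\Big[\tfrac12\tilde B|\tilde B|\Big]_{q_1}^{q_2}\ \le\ |B(q_1)|+|B(q_2)|.
$$
Hence $\int_U|\tilde B|\le C\int_G|B|$.

It remains to compare $B$ with $\tilde B$ on a gap $(s,t)$. Let $x=\max\{|B(s)|,|B(t)|\}$. By (7), $t-s\le2x$, so monotonicity of $\psi$ gives $|B|\le3x$ on the gap. On the quarter of the gap next to an endpoint where $|B|=x$, we have $|\tilde B|\ge x/2$. Thus $\int_s^t|B|\le24\int_s^t|\tilde B|$. Sum over the gaps and add the integral over $G$. ∎

#### A.1.3 Post-Processing Cannot Remove the Bias

Set $\tau=(C_1k)^{-1/2}\le0.01$. By (5) and averaging, there is an $N\in[0.4M,0.5M]$ with
$$
\mathcal R(N)+\mathcal R((1+\tau)N)\le CR. \tag{8}
$$
From now on, $\psi$, $B$, $G$ and $\delta$ refer to this $N$.

**Lemma 10.** *We have $\int_{0.3}^{0.7}|B|\le C\eta$ and $\eta\ge c\min\{1,N^{-1/2}\}$.*

*Proof.* Let $G'=\{q\in G:|B(q)|\le1/8\}$, and let $(E,u)$ be either $(G,\psi)$ or $(G',\psi+\delta)$. For $q\in E$, pair $(N,q)$ with
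$$
N'=(1+\tau)N,\qquad q'=\frac{q+\tau u(q)}{1+\tau}\in[0.2,0.8].
$$
Then $Q_{N',q'}\propto e^{-X}Q_{N,q}$, where $X=\tau Nf_{u(q)}(p)\ge0$. Taking expectations under $Q_{N,q}$ and using Lemma 8,
$$
D_1(Q_{N,q}\|Q_{N',q'})=\mathbb EX+\log\mathbb Ee^{-X}\le\mathbb E\big[X+e^{-X}-1\big]\le\tfrac12\mathbb EX^2\le\frac1{2k}.
$$
The two laws of the $k$ samples are therefore within total variation distance $1/2$. By (3),
$$
\mathcal R(N,q)+\mathcal R(N',q')\ \ge\ \frac{\tau^2}{4(1+\tau)^2}\,(u(q)-q)^2.
$$

Since $u$ is nondecreasing, the map $q\mapsto q'$ shrinks distances by a factor of at most $1+\tau$. Hence $\int_E\mathcal R(N',q')\,dq\le(1+\tau)\mathcal R(N')$. Integrating the last display over $E$ and using (8), for each choice of $(E,u)$, gives
$$
\int_GB^2\le C\eta^2,\qquad\int_{G'}(B+\delta)^2\le C\eta^2.
$$
The first inequality, Cauchy–Schwarz and Lemma 9 prove the first claim.

For the second claim we may assume that $\eta$ is below a small absolute constant. Markov's inequality then gives $|G'|\ge0.48-64\int_GB^2\ge1/4$. Therefore
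$$
\delta^2/4\le2\int_{G'}(B+\delta)^2+2\int_{G'}B^2\le C\eta^2.\qquad∎
$$

#### A.1.4 Privacy Forces a Bias

Let $I=[0.53,0.57]$ and $J=[0.6,1)$. We show that accuracy bounds $\pi(J)/\pi(I)$ from below, while privacy bounds it from above.

**Lemma 11.** *There is an absolute constant $c_0>0$ such that $\eta\le c_0$ implies $N\eta\ge1$, $Q_{0.65}(J)\ge1/2$, and*
$$
\pi(J)\ge e^{-CN\eta}\,\pi(I).
$$

*Proof.* For small $c_0$, Lemma 10 gives $N\ge c/\eta^2$. Hence $N\ge1$, $N\eta\ge1$ and $\sqrt N\le CN\eta$.

We also have $\psi(0.65)\ge0.6$. Otherwise monotonicity would give $|B(q)|\ge q-0.6$ on $[0.6,0.65]$, which contradicts Lemma 10 for small $c_0$. This proves $Q_{0.65}(J)\ge1/2$. In the same way, $\psi(0.5)\ge0.45$.

Let $Z(q)=\int e^{-Nf_q}\,d\pi$. Divide $I$ into $\lceil\sqrt N\rceil$ equal pieces, and take $q_0$ in a piece of largest prior mass. On that piece, $Nf_{q_0}(p)\le N(p-q_0)^2/(p(1-p))\le1$. This gives the first inequality below, and $Q_{0.65}(J)\ge1/2$ together with $f_q\ge0$ gives the second:
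$$
Z(q_0)\ge\frac{\pi(I)}{2e\sqrt N},\qquad Z(0.65)\le2\pi(J). \tag{9}
$$

Now move from $q_0$ to $0.65$ in $\lceil\sqrt N\rceil$ equal steps of length $h\le0.12/\sqrt N$. Let $H$ be the binary entropy, so that $H'=-\theta$. For a step starting at $q$,
$$
\frac{Z(q+h)}{Z(q)}=e^{N(H(q+h)-H(q))}\,\mathbb E_{Q_q}e^{Nh\theta}\ \ge\ \tfrac12\exp\Big(-Nh\big(\theta(q+h)-\theta(\psi(q))\big)\Big).
$$
The function $\theta$ is increasing, it is $5$-Lipschitz on $[0.45,0.65]$, and $\psi(q)\ge0.45$. So for every $v\in[q-h,q]$,
$$
\theta(q+h)-\theta(\psi(q))\le5\,(q+h-\psi(q))_+\le5\,(2h+|B(v)|),
$$
where the last step uses $\psi(q)\ge\psi(v)$. Averaging over $v$ gives
$$
\log\frac{Z(q+h)}{Z(q)}\ge-\log2-10Nh^2-5N\int_{q-h}^q|B|.
$$
The intervals $[q-h,q]$ have disjoint interiors and lie in $[0.3,0.7]$. Summing over the steps and using Lemma 10, we get $\log(Z(0.65)/Z(q_0))\ge-C\sqrt N-CN\eta$. Combine this with (9) and $\sqrt N\le CN\eta$. ∎

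To use privacy, consider the data sets with $s$ ones and no zeros. For real $s\ge0$ define
$$
\varphi(s)=\log\int p^{rs}\,\pi(dp),\qquad g(s)=\mathbb E_{P_{s,0}}\log p.
$$
The value $g(0)$ is finite because $D_1(P_{0,0}\|P_{1,0})$ is finite. The function $g$ is continuous and nondecreasing on $[0,\infty)$, and $\varphi'=rg$.

**Lemma 12.** *For $0\le s\le s'\le n$,*
$$
g(s')-g(s)\le\frac{2\epsilon}{kr}\Big(2+\frac{5(s'-s)}\lambda\Big).
$$

*Proof.* For an integer $0\le j<n$, the two KL divergences between $P_{j,0}$ and $P_{j+1,0}$ sum to $r(g(j+1)-g(j))$. Hence $g(j+1)-g(j)\le2\epsilon/(kr)$.

For $\lambda>1$ and an integer $1\le j\le n$, the formula for Rényi divergence in an exponential family [9] gives
$$
\frac\epsilon k\ge D_\lambda(P_{j,0}\|P_{j-1,0})=\frac{\varphi(j+\lambda-1)-\varphi(j)}{\lambda-1}-\big(\varphi(j)-\varphi(j-1)\big)\ge\frac r2\Big(g\big(j+\tfrac{\lambda-1}2\big)-g(j)\Big).
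$$
The last step uses only that $g$ is nondecreasing.

Let $\ell=\max\{1,\lfloor(\lambda-1)/2\rfloor\}$, which is at least $\lambda/5$. The two bounds show that $g(j+\ell)-g(j)\le2\epsilon/(kr)$ for all integers $1\le j<n$. To finish, cover $[s,s']$ by one unit step from $\lfloor s\rfloor$, followed by at most $\lceil(s'-s)/\ell\rceil$ steps of length $\ell$. ∎

**Proof of Theorem 1.** Part 1 follows from Lemma 10, since $N\le rn$.

For part 2, assume $r\ge800\epsilon/k$. We may also assume $\eta\le c_0$. Put
$$
L=\min\Big\{\frac{\lambda kr}{2000\,\epsilon},\ \frac n4\Big\}.
$$
It suffices to show that
$$
rL\le CN\eta, \tag{10}
$$
since $N\le rn$ then gives $\eta\ge cL/n$. As $N\eta\ge1$, we may assume $rL\ge200$.

By Lemma 12, $g$ increases by at most $0.01$ on any subinterval of $[0,n]$ of length $L$. For $s\in[L,n-L]$, Markov's inequality applied to $p^{rL}$ gives
$$
P_{s,0}\big(\log p\ge g(s)+0.03\big)\le e^{\varphi(s+L)-\varphi(s)-rL(g(s)+0.03)}\le e^{-0.02rL}<\tfrac14. \tag{11}
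$$
Applying it to $p^{-rL}$ gives the same bound for the event $\log p\le g(s)-0.03$.

We claim that $g(s)=\log0.55$ for some $s\in[L,n-L]$. By (2), $g(L)\le\log\frac12+0.01<\log0.55$. For the other endpoint, write $Q_{0.65}=P_{a,b}$, where $a\le n/2\le n-L$. The density of $P_{n-L,0}$ with respect to $P_{a,b}$ is increasing in $p$. Lemma 11 therefore gives $P_{n-L,0}(J)\ge Q_{0.65}(J)\ge1/2$. Since $0.55e^{0.03}<0.6$, inequality (11) forces $g(n-L)>\log0.55$. The claim follows by continuity.

For this $s$, the two tail bounds give $P_{s,0}(I)\ge1/2$, because $[0.55e^{-0.03},0.55e^{0.03}]\subset I$. In particular $\pi(I)>0$, and
$$
0.6^{rs}\,\pi(J)\le e^{\varphi(s)}\le2\cdot0.57^{rs}\,\pi(I).
$$
Since $s\ge L$, we obtain $\pi(J)/\pi(I)\le2\cdot0.95^{rL}$. Comparing with Lemma 11 and using $N\eta\ge1$ proves (10), and hence part 2.

It remains to combine the two parts. If $\eta$ exceeds a sufficiently small absolute constant, then $R\ge c/k$. Otherwise part 1 gives $\eta^2\ge c/(rn)$. If $r<800\epsilon/k$, this yields $R\ge c/(\epsilon n)$. If $r\ge800\epsilon/k$, part 2 also gives $\eta\ge c\lambda kr/(\epsilon n)$. Multiplying the two bounds eliminates $r$:
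$$
\eta^3\ge c\,\frac{\lambda k}{\epsilon n^2}=c\,kA.
$$
Thus $R=\eta^2/k\ge cA^{2/3}k^{-1/3}$. ∎

### A.2 Proof of the Exponential Family Upper Bound

**Proof of Theorem 2.** Since $k\le1/A$, we have $\xi\le1$ and $\Psi_k(n)=\min\{\xi^2/k,\ 1/(\epsilon n)\}$. Suppose first that $\xi^2/k\le1/(\epsilon n)$, and use Algorithm 1.

*Privacy.* In this case $\lambda r=\epsilon n\xi/k\le1/\xi=\alpha/4$. The Beta family has log-partition function $F(x,y)=\log\Gamma(x)+\log\Gamma(y)-\log\Gamma(x+y)$. Neighboring data sets give parameters $z$ and $z-v$, where each entry of $v$ lies in $\{0,\pm r\}$. Their divergence is
$$
\frac{F(z+(\lambda-1)v)-F(z)}{\lambda-1}+F(z-v)-F(z)\ \le\ \frac\lambda2\sup_{-1\le t\le\lambda-1}v^\top\nabla^2F(z+tv)\,v.
$$
This is the Taylor argument of [9], and the case $\lambda=1$ follows by taking a limit.

Along this segment, both parameters are at least $\alpha-\lambda r\ge\alpha/2\ge1$. The term $-\log\Gamma(x+y)$ is concave, and $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. So $\nabla^2F\preceq(4/\alpha)I$ on the segment, and the divergence is at most $4\lambda r^2/\alpha=\epsilon/k$.

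*Accuracy.* Let $(a,b)\in\mathcal B_n$ and $N=r(a+b)$, so that $N\in[M/10,M]$. The Beta parameters sum to $\nu=2\alpha+N\in[M/10,9M]$. The mean $\mu$ of a sample lies in $[1/11,10/11]$ and satisfies
$$
q-\tfrac12=(\mu-\tfrac12)(1+\beta),\qquad\beta=2\alpha/N\le80\xi.
$$
The variance is $\mu(1-\mu)/(\nu+1)\le C/M$, and the fourth central moment of a Beta distribution is at most $C/\nu^2\le C/M^2$. For $k=1$, the error is thus at most $\beta^2+C/M\le C\xi^2$.

For $k\ge2$, the same moment bounds give $\mathbb E(\hat\mu-\mu)^2\le C/(kM)$ and $\mathrm{Var}(\hat v)\le C/(kM^2)$. Put $V=1/(2\alpha+N+1)$ and $\hat V=1/(2\alpha+\hat N+1)$. By step 4, $\hat V$ is $\hat v/(\hat\mu(1-\hat\mu))$ clipped to an interval containing $V$. Hence $\mathbb E(\hat V-V)^2\le C/(kM^2)$.

We have $V,\hat V\ge1/(10M)$ and $N,\hat N\ge M/10$. It follows that
$$
\big|2\alpha/\hat N-\beta\big|\le C\alpha|\hat N-N|/M^2\le C\alpha|\hat V-V|.
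$$
Finally, $|\hat q-q|\le81|\hat\mu-\mu|+|2\alpha/\hat N-\beta|$, so
$$
\mathbb E(\hat q-q)^2\le\frac C{kM}+\frac{C\alpha^2}{kM^2}\le\frac{C\xi^2}k.
$$

*The remaining case.* If $\xi^2/k>1/(\epsilon n)$, we use the truncation method of [15]. Let $\theta(p)$ be uniform on $[-3,3]$ under the prior, set $r=\epsilon/6$, and release one sample. The difference between the log-likelihoods of any two records is $1$-Lipschitz in $\theta$. The log density ratio of neighboring posteriors therefore varies by at most $6r=\epsilon$. Both densities integrate to one, so this log ratio lies in $[-\epsilon,\epsilon]$, which gives RDP at every order.

This model is logistic regression with $d=1$ and $x\in\{0,1\}$. The data sets in $\mathcal B_n$ are well-conditioned, as is checked in the proof of Theorem 3. Lemma 13 below, with $\gamma=0$, gives $\mathbb E(\theta(p)-\theta(q))^2\le C/(\epsilon n)$. The same bound holds for $\mathbb E(p-q)^2$. ∎

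### A.3 Proofs in Section 4

#### A.3.1 Logistic Regression Lower Bounds

Write $\sigma(t)=1/(1+e^{-t})$ and $m=\lfloor n/d\rfloor$.

**Proof of Theorem 3.** Form $d$ blocks of $m$ records each. Block $j$ contains $a_j$ copies of $(e_j,1)$ and $b_j$ copies of $(e_j,0)$. All other records have $x=0$. Their likelihood is constant, so they act as blanks. Draw the pairs $(a_j,b_j)$ independently and uniformly from $\mathcal B_m$.

Every such data set is well-conditioned. Its minimizer has coordinates $\log(a_j/b_j)$, which are at most $\log10<3$ in absolute value. On $W$ its Hessian is diagonal, with entries at least $(m/10)\sigma'(3)\ge0.004m\ge\kappa$.

Fix $j$ and condition on the other blocks. Let $\tilde\pi$ be the tempered posterior when block $j$ is entirely blank, and let $\pi_j$ be the law of $p=\sigma(w_j)$ under $\tilde\pi$. The actual posterior is proportional to
$$
\sigma(w_j)^{ra_j}\,(1-\sigma(w_j))^{rb_j}\,\tilde\pi(dw).
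$$
Thus $p$ has the law (1) with prior $\pi_j$. By post-processing, the Bernoulli sampler $(\pi_j,r,k)$ on $m$ records is $(\lambda,\epsilon)$-RDP.

Moreover, the conditional law of $w$ given $p$ does not depend on $(a_j,b_j)$. The $k$ full samples can therefore be simulated from their $k$ values of $p$, so $\sigma(\hat w_j)$ is a valid estimator for this Bernoulli sampler. Theorem 1 gives
$$
\mathbb E\Big(\sigma(\hat w_j)-\frac{a_j}{a_j+b_j}\Big)^2\ge c\,\Psi_k(m). \tag{12}
$$
Since $\sigma$ is $1$-Lipschitz, the same bound holds for $\mathbb E(\hat w_j-(w_D)_j)^2$. Average over the other blocks and over $j$, and use $\Psi_k(m)\ge\Psi_k(n/d)$. ∎

**Proof of Corollary 6.** Independently for each block $j$, choose the number of records with covariate $e_j$ uniformly from the integers in $[m/10,m]$. Choose $p_j$ uniformly from $[0.05,0.95]$, set $w_j^*=\theta(p_j)\in[-3,3]$, and draw the labels from the model. For $(a,b)\in\mathcal B_m$, integrating the binomial probability over $p_j$ gives
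$$
\Pr\big[(a_j,b_j)=(a,b)\big]\ge\frac{\Pr\big[\mathrm{Beta}(a+1,b+1)\in[0.05,0.95]\big]}{m\,(a+b+1)}\ge\frac c{m^2}.
$$
The last step is Chebyshev's inequality, since this Beta variable has mean in $[1/11,10/11]$ and variance at most $2.5/m$, and $m\ge10^4$.

The law of $(a_j,b_j)$ thus dominates a constant multiple of the uniform law on $\mathcal B_m$. The proof of (12) applies to any fixed contents of the other blocks, so (12) remains true with a smaller constant. With $q_j=a_j/(a_j+b_j)$, we also have $\mathbb E(q_j-p_j)^2\le2.5/m$. Therefore
$$
\mathbb E(\hat w_j-w_j^*)^2\ge\tfrac12\,\mathbb E(\sigma(\hat w_j)-q_j)^2-\mathbb E(q_j-p_j)^2\ge c\,\Psi_k(m)-2.5/m.
$$
Average over $j$, and fix a design and a parameter whose error is at least the average. ∎

#### A.3.2 Logistic Regression Upper Bounds

**Lemma 13.** *Let $D$ be well-conditioned, $r>0$ and $\gamma\ge0$. If $w$ has density proportional to $\exp(-rL_D(w)-\gamma\|w\|^2/2)$ on $W$, then*
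$$
\frac1d\,\mathbb E\|w-w_D\|^2\le\frac2{r\kappa}+\frac{9\gamma^2}{r^2\kappa^2}.
$$

*Proof.* Let $U(w)=rL_D(w)+\gamma\|w\|^2/2$. The vector field $(w-w_D)e^{-U(w)}$ has nonnegative outward flux through the boundary of $W$. The divergence theorem therefore gives $\mathbb E\langle\nabla U(w),w-w_D\rangle\le d$. By strong convexity and $\nabla L_D(w_D)=0$,
$$
\langle\nabla U(w),w-w_D\rangle\ge r\kappa\|w-w_D\|^2-\gamma\|w_D\|\,\|w-w_D\|\ge\frac{r\kappa}2\|w-w_D\|^2-\frac{\gamma^2\|w_D\|^2}{2r\kappa}.
$$
Take expectations and use $\|w_D\|^2\le9d$. ∎

**Proof of Theorem 4.** We use Corollary 4.3 of [10], which extends the privacy bound of [9] to convex domains. It states that if $U$ and $U'$ are $\gamma$-strongly convex on a convex set and $U-U'$ is $\Lambda$-Lipschitz there, then the densities proportional to $e^{-U}$ and $e^{-U'}$ satisfy $D_\lambda\le\lambda\Lambda^2/(2\gamma)$.

The loss of each record is $1$-Lipschitz, so $\Lambda=2r$ and the divergence is at most $2\lambda r^2/\gamma=\epsilon$. Substituting $r$ and $\gamma$ into Lemma 13 gives the error bound $(2+36)(\lambda/(\epsilon\kappa^2))^{2/3}$. Under the stated condition on $n/d$, the third term of $\Psi_1(n/d)$ is the smallest, so Theorem 3 gives the matching lower bound. ∎

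**Proof of Observation 5.** Start from $v_0=0$. For $t=1,\dots,T$, put $\epsilon_t=2^{t-T-1}\epsilon$ and
$$
u_t=\arg\min_{w\in W}\Big\{L_D(w)+\frac\kappa2\|w-v_{t-1}\|^2\Big\},\qquad v_t=u_t+\mathcal N\Big(0,\frac{2\lambda}{\kappa^2\epsilon_t}I\Big).
$$
On every data set the objective is $\kappa$-strongly convex, and changing a record changes it by a $2$-Lipschitz function. Given $v_{t-1}$, the point $u_t$ therefore has sensitivity at most $2/\kappa$. Step $t$ is then $(\lambda,\epsilon_t)$-RDP, and the composition is $(\lambda,\epsilon)$-RDP [12].

If $D$ is well-conditioned, optimality of $u_t$ gives
$$
\kappa\|u_t-w_D\|^2\le\langle\nabla L_D(u_t),u_t-w_D\rangle\le\kappa\langle v_{t-1}-u_t,u_t-w_D\rangle.
$$
Hence $\|u_t-w_D\|\le\frac12\|v_{t-1}-w_D\|$. The error of $v_T$ is therefore at most
$$
9\cdot4^{-T}+\sum_{t=1}^T4^{t-T}\frac{2\lambda}{\kappa^2\epsilon_t}\le9\cdot4^{-T}+\frac{8\lambda}{\epsilon\kappa^2}.
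$$
Choose $T$ so that the first term is at most $\lambda/(\epsilon\kappa^2)$. ∎
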